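# The Black-Box Cost of Adaptive Compromise for Encrypted Secret Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a secret stays hidden if its shares are published under ordinary encryption and the adversary decides whom to compromise after seeing the ciphertexts. This instance of the selective opening problem arises when private aggregation is made to tolerate failures.

We answer the question for black-box reductions, whose cost we measure as oracle queries divided by advantage. For every access structure on $n$ participants and every sufficiently large security parameter $\lambda$, the least cost over all sharing schemes equals the least witness size of a real monotone span program, up to a factor $\mathrm{poly}(n,\lambda)$. This quantity is a monotone version of the quantum adversary bound. The upper bound adds Gaussian noise to linear shares, and runs in polynomial time when the span program is explicit.

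We then give an access structure that has one-bit linear shares but witness size $2^{\Omega(n)}$. For this structure, with $n$ polynomially related to $\lambda$, no efficient scheme whose public data bind the shares can be proved adaptively secure from a true non-interactive assumption by a polynomial-time black-box reduction that preserves $\lambda$. The same holds for Shamir's scheme with binding encryption and a threshold that is a constant fraction of $n$.

## 1 Introduction

Shi, Chan, Rieffel, Chow and Song [25] showed how an untrusted aggregator can learn the sum of many encrypted values and nothing more. Their security game lets the adversary compromise participants at any time, which is the natural threat when keys stay in use over a long time series. Their scheme stops working if one participant fails, and they left failures as an open problem. A common remedy is to secret-share each participant's key or value among the others, and to route the encrypted shares through the aggregator [4].

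This remedy is hard to analyze under their threat model. The aggregator holds encryptions of correlated values, and may choose whom to compromise after seeing them. The usual hybrid argument must know in advance which ciphertexts will stay closed, and guessing this costs a factor of up to $2^n$. The difficulty has been known since the 1990s [5, 7] and is called *selective opening*.

For Shamir's scheme, a contrived but standard-secure encryption scheme can leak the secret [12]. A designer, however, is free to choose another sharing scheme. We therefore ask: *for which patterns of failure and collusion does some sharing scheme make ordinary encryption sufficient?*

### 1.1 Contributions

**A characterization.** Let $W(\Gamma)$ be the least witness size of a real monotone span program for the access structure $\Gamma$. For sufficiently large $\lambda$, the least query cost of a black-box reduction to IND-CPA security, over all sharing schemes for $\Gamma$, lies between
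$$W(\Gamma)/4\qquad\text{and}\qquad O\big(n^2(n+\lambda)\,W(\Gamma)\big)$$
(Corollary 1). The lower bound allows shares of any length and reductions that rewind. The upper bound runs the adversary once. Its shares and local computation are polynomial for explicit span programs, but may be exponential in general.

**An exponentially hard structure.** We give an explicit structure with one-bit linear shares and $W(\Gamma)=2^{\Omega(n)}$ (Theorem 3). For this structure, guessing the compromised set is optimal up to the constant in the exponent, whichever sharing scheme is used.

**A barrier for concrete cryptosystems.** One might hope that the algebra of a specific scheme, such as ElGamal, gives a better proof. For the hard structure, we rule this out for every efficient scheme whose public data bind the shares. The result covers all non-interactive assumptions and all polynomial-time black-box reductions that preserve $\lambda$, with $n$ polynomially related to $\lambda$. It also covers Shamir shares with a threshold that is a constant fraction of $n$ (Theorem 4).

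These lower bounds limit security proofs. They are not attacks on deployed systems.

### 1.2 Applications

**Threshold sharing.** Suppose the privacy and recovery thresholds may differ by about $6n/\log_2 n$. Then one noisy number of $O(\lambda+\log n)$ bits per participant shares a bit with adaptive security, under every IND-CPA encryption scheme.

**Aggregation with failures.** Our shares can be added. This gives a summation protocol, with one round of replies per period, that tolerates failures and adaptive compromise of long-term keys. We prove its security for inputs fixed in advance and an aggregator that relays messages faithfully.

## 2 Related Work

**Selective opening.** Dwork *et al.* [7] formulated the problem for commitments and obtained positive results for independent messages. Fuchsbauer *et al.* [8] gave a polynomial reduction for Markov distributions. Bellare *et al.* [1] showed that standard security does not imply a simulation-based notion. One can avoid the problem by changing the encryption, using non-committing encryption [5, 11], lossy encryption [2], or two keys per user [9]. We study encryption that is used as it is.

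**Span programs.** Karchmer and Wigderson [17] introduced span programs and related them to secret sharing. Without monotonicity, their witness size equals the general adversary bound and characterizes quantum query complexity [13, 20, 23]. We use only the associated semidefinite duality, and all our algorithms are classical.

**Techniques that we borrow.** Real-valued sharing with Gaussian masks appears in [27]. Our hard structure is a restriction of the XOR-SAT function of Göös *et al.* [10]. Its analysis adapts the lifting approach of Pitassi and Robere [22], Sherstov's pattern matrices [24], and the square interpolation nodes of Špalek [26]. Our simulator follows the recursive rewinding of Kilian and Petrank [18]. Pass [21] used recursive rewinding to rule out reductions to standard assumptions.

**Most closely related work.** Hofheinz, Rao and Wichs [12] built their counterexample for Shamir shares from strong obfuscation and hashing assumptions. Bellare, Hofheinz and Yilek [2] ruled out proofs for binding commitments when the reduction also treats the message distribution as a black box. Kamath *et al.* [15] proved lower bounds for particular adaptive games on graphs, and Crites *et al.* [6] did so for threshold signatures with unique keys.

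On the positive side, Jafargholi *et al.* [14] developed a general guessing framework, with which Kowalczyk and Wee [19] obtained polynomial loss for formulas of logarithmic depth. To our knowledge, no earlier work determines the cost for a general access structure, or gives a lower bound that holds for all sharing schemes.

## 3 Problem Definition and Overview

An *access structure* $\Gamma=(\mathcal A,\mathcal I)$ consists of two disjoint nonempty families of subsets of $[n]$. The *authorized* sets $\mathcal A$ are closed under supersets, and the *tolerated* sets $\mathcal I$ are closed under subsets. Other sets are unconstrained.

A sharing scheme over a finite alphabet $\Sigma$ has two parts.

- $\mathsf{Share}(s)$ maps a bit $s$ to a random vector $m\in\Sigma^n$.
- For each $A\in\mathcal A$, the function $\mathsf{Rec}_A:\Sigma^n\to\{0,1\}$ depends only on the coordinates in $A$.

The scheme has *error* $\delta$ if, for each $s$, with probability at least $1-\delta$ we have $\mathsf{Rec}_A(m)=s$ for all $A\in\mathcal A$ simultaneously.

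**Definition 1 (Witness size).** *A span program for $\Gamma$ is a real $N\times k$ matrix $B$, whose rows are divided among the participants, together with:*

- *for each $A\in\mathcal A$, a vector $u_A\in\mathbb R^N$ that is zero outside the rows of $A$ and satisfies $B^\top u_A=(1,0,\dots,0)$;*
- *for each $I\in\mathcal I$, a vector $v_I=B(1,\eta_I)$, with $\eta_I\in\mathbb R^{k-1}$, that is zero on the rows of $I$.*

*Its witness size is $\max_A\|u_A\|\cdot\max_I\|v_I\|$. The least witness size is denoted by $W(\Gamma)$.*

A subscript $i$ selects the block of coordinates belonging to participant $i$.

The definition gives $\langle u_A,v_I\rangle=1$ for all $A$ and $I$. Conversely, any vectors with these supports and inner products come from a span program: fix $I_0$, and take $v_{I_0}$ and the differences $v_I-v_{I_0}$ as columns. Such vectors always exist. Use one coordinate for each pair $(A,I)$, owned by a member of $A\setminus I$, and let $u_A$ and $v_I$ indicate the pairs in which they occur. Hence $1\le W(\Gamma)\le 2^n$.

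A family of span programs is *explicit* if $B$ has size polynomial in $\lambda$ and, given $B$, one can compute $u_A$, compute $\eta_I$, and test membership in $\mathcal I$ in polynomial time.

### 3.1 Overview of Our Solution

A reduction to the security of encryption changes one share, and learns something only if that share stays closed. The question is thus whether an adversary's output can depend on the secret while being insensitive to every single closed share.

When $W(\Gamma)$ is small, noise makes this impossible. The dependence on the secret becomes a sum of dependences on closed shares, with coefficients given by $v_I$.

When $W(\Gamma)$ is large, duality supplies such an adversary. It computes a signed average of the reconstruction functions, which equals the secret on valid sharings and hardly reacts to a closed share.

## 4 Formal Security Notions

### 4.1 Adaptive Compromise

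A *seal* of a message is a public string, produced together with an *opening*. For public-key encryption, the seal is a fresh public key and a ciphertext. The opening contains the secret key, and may also contain the coins. Secret-key encryption and commitments are treated likewise.

Seals are *hiding* if seals of two chosen messages of equal length are indistinguishable without their openings. IND-CPA security implies hiding.

The game for a secret $s$ is as follows.

**Setup.** The challenger samples $m\leftarrow\mathsf{Share}(s)$, seals each $m_i$ independently, and gives the seals to the adversary $\mathcal D$.

**Compromise.** The adversary adaptively names participants, and receives their shares and openings.

**Guess.** The adversary outputs a bit. The result is this bit if the compromised set is tolerated, and $0$ otherwise.

**Definition 2 (Adaptive security).** *Let $\mathrm{adv}(\mathcal D)=\Pr[\text{result}=1\mid s=1]-\Pr[\text{result}=1\mid s=0]$. The scheme is adaptively secure if this is negligible for every polynomial-time $\mathcal D$.*

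Advantages against hiding and IND-CPA security are signed in the same way.

### 4.2 Black-Box Reductions

**Definition 3 (Cost).** *Fix a sharing scheme that does not call the encryption scheme. A generic reduction has oracle access to the algorithms of a public-key encryption scheme and to the next-message function of an adversary. It has cost $q/\epsilon$ if it makes at most $q$ queries and, for every encryption scheme and every adversary of advantage at least $1/2$, achieves IND-CPA advantage at least $\epsilon$.*

Local computation is free in this definition. Our second notion requires efficiency, but lets the reduction depend on the cryptosystem in any way.

**Definition 4 (Binding scheme).** *A binding scheme consists of polynomial-time algorithms. The dealer maps $s$ to a public string $c$ and openings $o_1,\dots,o_n$. A deterministic algorithm $\mathsf{Open}(c,i,o)$ returns a share or rejects. For every $c$ and $i$, all accepted openings give the same share. The functions $\mathsf{Rec}_A$ may depend on $c$. Except with negligible probability, all dealt openings are accepted and all authorized sets reconstruct $s$.*

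In the game, the adversary receives $c$. One example is any efficient sharing scheme followed by ElGamal encryption in a fixed prime-order group with recognizable elements. The sharing itself may be only computationally private.

In a *non-interactive assumption*, a challenger sends one message, receives one answer, and accepts or rejects. The assumption says that no polynomial-time algorithm exceeds a stated acceptance probability by a non-negligible amount. Decisional Diffie–Hellman, factoring and LWE have this form.

A *black-box reduction* to the assumption is a polynomial-time algorithm that queries the adversary's next-message function at the same security parameter. It must exceed the stated probability by a fixed inverse polynomial whenever the adversary, efficient or not, has advantage at least $1/2$. It may rewind and interleave executions freely.

## 5 Achieving Adaptive Security

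### 5.1 Intuition

Linear shares satisfy exact equations, so changing one of them may be noticeable. Independent noise removes this obstacle, because one participant's noise can be resampled without changing the distribution. We move the secret continuously between its two values and measure the adversary's response through such resamplings.

The vector $v_I$ enters only as a weight on the adversary's output. The reduction therefore needs to know $I$ only after the game has ended.

### 5.2 Basic Construction

Fix a span program of witness size $W$, scaled so that $\|u_A\|\le1$ and $\|v_I\|\le W$. Let $H\ge1$ bound all the norms $\|\eta_I\|$, and put
$$\rho:=\sqrt{2(n+\lambda)},\qquad \sigma:=2^\lambda\sqrt k\,H.$$
For a real number $s$, define
$$X(s):=B(s,\sigma r)+g,$$
where $r\in\mathbb R^{k-1}$ and $g\in\mathbb R^N$ are independent standard Gaussian vectors.

$\mathsf{Share}(s)$. Sample $X(4\rho s)$ and round each coordinate to a multiple of $1/N$. Clip the coordinates at a magnitude that the vector exceeds with probability at most $2^{-\lambda}$. Participant $i$ receives block $i$.

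$\mathsf{Rec}_A(m)$. Output $1$ if $\langle u_A,m\rangle>2\rho$, and $0$ otherwise.

**Theorem 1.** *The scheme has error at most $2^{1-\lambda}$. There is a reduction $\mathcal R$ against hiding that runs the adversary once and, for every kind of seal and every $\mathcal D$, satisfies*
$$\mathrm{adv}(\mathcal D)\le 16\,n(n+\lambda)\,W\,\big(\mathrm{adv}(\mathcal R)+2^{1-\lambda}\big).$$
*For an explicit span program, the scheme and the reduction run in polynomial time.*

We prove the security bound for arbitrary real secrets, which Section 7 will need.

**Lemma 1.** *Let $s_0<s_1$. Suppose the game for the bit $b$ gives participant $i$ a fixed function of block $i$ of $X(s_b)$ as its share. Then a reduction that runs $\mathcal D$ once satisfies*
$$\mathrm{adv}(\mathcal D)\le 2n\rho W(s_1-s_0)\big(\mathrm{adv}(\mathcal R)+2^{1-\lambda}\big).$$

*Proof.* For $I\in\mathcal I$, let $F_I(x)$ be the probability that $\mathcal D$ compromises exactly $I$ and outputs $1$ when the shares are derived from $x$. Then $\sum_IF_I(x)\le1$.

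Increasing $s$ by $t$ has the same effect on $X(s)$ as replacing $g$ by $g+tv_I$ and $r$ by $r-t\eta_I/\sigma$. Differentiating the Gaussian density gives
$$\frac{d}{ds}\,\mathbb E[F_I(X(s))]=\mathbb E\Big[F_I(X(s))\Big(\langle g,v_I\rangle-\frac{\langle r,\eta_I\rangle}{\sigma}\Big)\Big].$$
Summed over $I$, the terms involving $r$ contribute at most $H\,\mathbb E\|r\|/\sigma\le2^{-\lambda}$ in absolute value. Let $s$ be uniform in $[s_0,s_1]$, and write $X=X(s)$. Since $v_{I,i}=0$ for $i\in I$, integration yields
$$\frac{\mathrm{adv}(\mathcal D)}{s_1-s_0}\le\sum_{i=1}^n\sum_{I\not\ni i}\mathbb E\big[F_I(X)\langle g_i,v_{I,i}\rangle\big]+2^{-\lambda}.\tag{1}$$

Let $\phi_{I,i}$ be $\langle g_i,v_{I,i}\rangle/(2\rho W)$, clipped to $[-\frac12,\frac12]$. The reduction proceeds as follows.

1. Sample $X$ and a uniform $i\in[n]$. Obtain $X'$ from $X$ by resampling $g_i$.
2. Submit the shares derived from $X'_i$ and $X_i$ as challenge messages $0$ and $1$. Seal all other shares directly, and run $\mathcal D$.
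3. If $\mathcal D$ ends with a tolerated set $I\not\ni i$ and outputs $1$, output $1$ with probability $\frac12+\phi_{I,i}$. In every other case, including a request for $i$, output a fair coin.

The simulation is perfect until $i$ is requested, so
$$\mathrm{adv}(\mathcal R)=\frac1n\sum_i\sum_{I\not\ni i}\mathbb E\big[(F_I(X)-F_I(X'))\,\phi_{I,i}\big].$$
The terms with $X'$ vanish, because $\phi_{I,i}$ has mean zero and is independent of $X'$. For each $i$, removing the clipping changes the inner sum by at most
$$2^n\,\mathbb E\big[(|\mathcal N(0,1)|-\rho)_+\big]\le2^ne^{-\rho^2/2}\le2^{-\lambda}.$$
Hence the double sum in (1) is at most $2n\rho W(\mathrm{adv}(\mathcal R)+2^{-\lambda})$. □

*Proof of Theorem 1.* We have $\langle u_A,X(4\rho s)\rangle=4\rho s+\langle u_A,g\rangle$. The last term exceeds $\rho$ in magnitude for some $A$ with probability at most $2^ne^{-\rho^2/2}\le2^{-\lambda}$. Rounding changes the inner product by at most $1/2$. Together with the clipping probability, this gives the error bound. Lemma 1 with $s_0=0$ and $s_1=4\rho$ gives the security bound. For an explicit program, each step of the scheme and of the reduction takes polynomial time. □

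**Practical performance.** Polynomially many bits of precision suffice for the Gaussians. Each coordinate of $X(s)$ has variance at least one, so finite precision changes a rounded share only with exponentially small probability. If $N$, $k$, $H$ and the entries of $B$ are bounded by a polynomial in $n$, each row takes $O(\lambda+\log n)$ bits.

## 6 Limits of Provable Security

### 6.1 Intuition

Consider an inefficient adversary that demands the openings of a random tolerated set, decrypts everything, and outputs one bit. Suppose this bit is the secret on valid sharings, but almost never depends on a closed share that the reduction does not know. Then the adversary wins the game and is of no use to the reduction.

### 6.2 Preliminaries

**Definition 5 (Strategy).** *A strategy consists of a random seed $\omega$, a set $I_\omega\subseteq[n]$, and a probability $p_\omega(m)$ for each $m\in\Sigma^n$. It has sensitivity $\zeta$ if, whenever $m$ and $m'$ differ only in coordinate $i$,*
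$$\mathbb E_\omega\big[\mathbf 1\{i\notin I_\omega\}\,|p_\omega(m)-p_\omega(m')|\big]\le\zeta.$$

The vectors $m$ and $m'$ need not be valid sharings.

Let $Z_i$ be the $\mathcal A\times\mathcal I$ matrix with entries $\mathbf 1\{i\in A\setminus I\}$. By Section 3 and rescaling, $W(\Gamma)$ is the filtered $\gamma_2$ norm of the all-ones matrix with respect to $Z_1,\dots,Z_n$. Its semidefinite dual is as follows, where $\circ$ is the entrywise product and $\|\cdot\|$ the spectral norm.

**Fact 1 (Lee *et al.* [20]).** $W(\Gamma)=\max\{\|M\|:\ \|M\circ Z_i\|\le1\text{ for all }i\}$.

### 6.3 A Matching Lower Bound

**Theorem 2.** *Let $2^\lambda\ge8n^2$. For every sharing scheme for $\Gamma$ with error at most $1/8$, every generic reduction has cost at least $\frac14\min\{W(\Gamma),\,2^\lambda/(n+2)\}$.*

*Proof.* Write $W=W(\Gamma)$. Take an optimal $M$ in Fact 1, and unit vectors $\alpha,\beta$ with $M^\top\alpha=W\beta$. The seed is a tolerated set $I$, chosen with probability $\beta_I^2$. Let $p_I(m)$ be
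$$\frac1{W\beta_I}\sum_A\alpha_AM_{A,I}\,\mathsf{Rec}_A(m),$$
clipped to $[0,1]$. If every authorized set reconstructs $s$, then $p_I(m)=s$.

Let $m$ and $m'$ differ only at $i$, and put $f_A=\alpha_A(\mathsf{Rec}_A(m)-\mathsf{Rec}_A(m'))$. Then $\|f\|\le1$, and $f_A=0$ unless $i\in A$. Clipping does not increase differences, so
$$\sum_{I\not\ni i}\beta_I^2\,|p_I(m)-p_I(m')|\le\frac1W\sum_I|\beta_I|\,\big|((M\circ Z_i)^\top f)_I\big|\le\frac1W.$$
Thus the strategy has sensitivity $1/W$.

We place the strategy in a random oracle that also provides encryption.

- **Keys.** The public key is $\mathsf{pk}=G(\mathsf{sk})$, for a random permutation $G$ of $\{0,1\}^\lambda$.
- **Encryption.** For each $\mathsf{pk}$, an independent random permutation $E_{\mathsf{pk}}$ of $\Sigma\times\{0,1\}^\lambda$ maps a message and coins to a ciphertext.
- **Decryption.** On input $(\mathsf{sk},c)$, return the message part of $E_{G(\mathsf{sk})}^{-1}(c)$.
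- **Pick.** Each list $C=((\mathsf{pk}_i,c_i))_{i\in[n]}$ has an independent seed $\omega$ and an independent uniform $\theta\in[0,1)$. On input $C$, return $I_\omega$.
- **Reveal.** On input $C$ and correct secret keys for all $i\in I_\omega$, return $\mathbf 1\{\theta<p_\omega(m)\}$, where $m$ is the vector of plaintexts of $C$. Reject otherwise.

Pick and Reveal reject lists with a repeated public key.

**Lemma 2.** *If the strategy has sensitivity $\zeta$, then every $q$-query algorithm has IND-CPA advantage at most $q\zeta+(n+2)q2^{-\lambda}$, on average over the oracle.*

We prove the lemma in Appendix A. The adversary calls Pick, compromises the returned set, and calls Reveal. For every choice of the oracle, it recovers the secret with probability at least $1-\frac18-n^22^{-\lambda}\ge\frac34$. Its advantage is therefore at least $1/2$.

Each query to this adversary takes at most two oracle queries. Hence a generic reduction satisfies $\epsilon\le2q/W+2(n+2)q2^{-\lambda}$. □

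The reduction of Theorem 1 makes $O(n)$ queries, so the two theorems combine as follows.

**Corollary 1 (Characterization).** *If $2^\lambda\ge128\,n(n+\lambda)W(\Gamma)$, then the least cost of a generic reduction, over all sharing schemes for $\Gamma$ with error at most $1/8$, lies between $W(\Gamma)/4$ and $O(n^2(n+\lambda)W(\Gamma))$.*

### 6.4 An Exponentially Hard Structure

Take a 3-regular graph on $\nu$ vertices from an explicit expander family. For a constant $h>0$, each set $T$ of at most $\nu/2$ vertices has an edge boundary $\partial T$ of size at least $h|T|$. Fix signs $b_w\in\{\pm1\}$ on the vertices, with product $-1$.

Give each edge $e$ variables $y_{e,1},\dots,y_{e,\mu}\in\{\pm1\}$, where $\mu:=\lceil16^{1/h}\rceil$. A *literal* for $e$ is one of these variables or its negation. There is one participant for each vertex $w$ and each choice of literals for its three edges. That participant owns the equation saying that the product of the three literals is $b_w$. Thus $n=(2\mu)^3\nu$.

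A set is authorized if its equations are unsatisfiable, and tolerated otherwise. Call this structure $\Gamma_\oplus$.

**Theorem 3.** *The structure $\Gamma_\oplus$ has a perfectly private and perfectly correct linear scheme with one bit per participant. Nevertheless, $W(\Gamma_\oplus)\ge2^{\nu/2-2}=2^{\Omega(n)}$.*

Let $\ell$ choose one literal for every edge, and let $A_\ell$ be the corresponding set of $\nu$ participants. Multiplying their equations gives $1=-1$, so $A_\ell$ is authorized. For an assignment $y$, let $I_y$ be the tolerated set of participants whose equations $y$ satisfies. Write $\ell(y)$ for the vector of values of the chosen literals.

For a vector $z$ of edge signs, let $V(z)$ be the set of vertices $w$ with $\prod_{e\ni w}z_e\ne b_w$. The graph is connected, so for uniform $z$ this is a uniform set of odd size. Note that
$$i\in A_\ell\setminus I_y\quad\Longrightarrow\quad\text{the vertex of $i$ lies in }V(\ell(y)).\tag{2}$$

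Choose distinct odd integers $j_1,\dots,j_K\in[\nu]$. The Lagrange weights
$$\gamma_a:=\prod_{a'\ne a}\frac{j_{a'}}{j_{a'}-j_a}$$
satisfy $\sum_a\gamma_aP(j_a)=P(0)$ for every polynomial $P$ of degree below $K$. Let $\psi_j$ be the density, relative to uniform $z$, of the uniform distribution on $\{z:|V(z)|=j\}$. Define
$$\psi:=\sum_a\gamma_a\psi_{j_a},\qquad\psi^w(z):=\psi(z)\,\mathbf 1\{w\in V(z)\},\qquad\Lambda:=\sum_a|\gamma_a|.$$
Then $\mathbb E\psi=1$ and $\mathbb E|\psi|=\Lambda$.

**Lemma 3.** *Let $\ell$ and $y$ be uniform and independent. For every vertex $w$ and all vector-valued functions $f,f'$,*
$$\big|\mathbb E\big[\psi^w(\ell(y))\langle f(\ell),f'(y)\rangle\big]\big|\le\Lambda\,4^{1-K}\sqrt{\mathbb E\|f\|^2\,\mathbb E\|f'\|^2}.$$

*Proof.* The function $\psi^w$ depends only on $V(z)$, so its Fourier support consists of sets $\partial T$ with $|T|\le\nu/2$. Up to sign, the coefficient at $\partial T$ is $\sum_a\gamma_aP(j_a)$, where
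$$P(j)=\mathbb E_{|V|=j}\big[\mathbf 1\{w\in V\}(-1)^{|V\cap T|}\big].$$
The expression in brackets has degree at most $|T|+1$ in the indicator vector of $V$, and vanishes at $V=\emptyset$. By symmetrization, $P$ is a polynomial of degree at most $|T|+1$ with $P(0)=0$. The coefficient therefore vanishes unless $|T|\ge K-1$. So every nonzero coefficient $\widehat{\psi^w}(S)$ has $|S|\ge h(K-1)$ and magnitude at most $\Lambda$.

Write the literal chosen for $e$ as $\varepsilon_ey_{e,x_e}$. Then
$$\mathbb E_y\big[\psi^w(\ell(y))f'(y)\big]=\sum_S\widehat{\psi^w}(S)\Big(\prod_{e\in S}\varepsilon_e\Big)\widehat{f'}\big(\{(e,x_e):e\in S\}\big).$$
Averaging the squared norm over $\varepsilon$ and $x$ gives
$$\sum_S\widehat{\psi^w}(S)^2\mu^{-|S|}\sum_{x\in[\mu]^S}\big\|\widehat{f'}(\{(e,x_e):e\in S\})\big\|^2\le\Lambda^2\,16^{1-K}\,\mathbb E\|f'\|^2,$$
by Parseval's identity. The Cauchy–Schwarz inequality finishes the proof. □

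*Proof of Theorem 3.* Write an equation additively over $\mathbb F_2$ as $\langle a,y\rangle=c$. Its owner receives $\langle a,r\rangle+cs$, for a common uniform $r$. An unsatisfiable system has a combination that reads $0=1$, and the same combination of shares gives $s$. If a system has a solution $y$, its shares equal $\langle a,r+sy\rangle$ and are independent of $s$.

Now take any span program, of witness size $W$. By (2), in the term of participant $i$ below we may replace $\psi$ by $\psi^w$, where $w$ is the vertex of $i$. Lemma 3 and Cauchy–Schwarz over $i$ then give
$$1=\sum_i\mathbb E\big[\psi(\ell(y))\langle u_{A_\ell,i},v_{I_y,i}\rangle\big]\le\Lambda\,4^{1-K}W.$$
Choose $K=\nu/2$ and $j_a=2a-1$. Then $|\gamma_a|\le\prod_{a'\ne a}a'/|a'-a|=\binom Ka$. Hence $\Lambda\le2^K$ and $W\ge2^{K-2}$. □

### 6.5 Ruling Out Non-Interactive Assumptions

**Theorem 4.** *Let $n$ be polynomially related to $\lambda$. Consider a binding scheme that either*

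*(a) realizes $\Gamma_\oplus$, or*

*(b) deals Shamir shares of degree $t$ and tolerates all sets of size at most $t$, where $\alpha n\le t\le(1-\alpha)n$ for a constant $\alpha>0$.*

*If its adaptive security has a black-box reduction to a non-interactive assumption, in the sense of Section 4.2, then the assumption is false.*

Call a strategy *gradual* if it has the following properties.

1. The participants are partitioned into groups $P_1,P_2,\dots$ of constant size, and the seed consists of independent, efficiently samplable pieces $\omega_1,\omega_2,\dots$.
2. The set $I_\omega\cap P_j$ is efficiently computable from $\omega_1,\dots,\omega_j$. Given the earlier pieces, it contains any fixed member of $P_j$ with probability at least a constant $\xi>0$.
3. Given $\omega$, $m$ and the public string $c$, a coin of bias $p_\omega(m)$ can be sampled efficiently.

Such a strategy defines an adversary $\mathcal D$. Let $m(c)$ be the vector of shares that $c$ binds, with a default symbol wherever no valid opening exists. The adversary has an independent seed and independent coins for each $c$. It compromises $I_\omega$ group by group, and halts with output $0$ on an invalid opening. At the end, it outputs $1$ with probability $p_\omega(m(c))$.

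**Lemma 4.** *Suppose a gradual strategy has sensitivity $2^{-\Omega(\sqrt n)}$, uniformly in $c$. For every polynomial-time $\mathcal R$ and every inverse polynomial $\epsilon$, some polynomial-time algorithm reproduces the output of $\mathcal R^{\mathcal D}$ within statistical distance $\epsilon$, on every input and for all large $\lambda$.*

We prove the lemma in Appendix B.

*Proof of Theorem 4.* It suffices to give a strategy as in Lemma 4 for which $\mathcal D$ has advantage $1-\mathrm{negl}(\lambda)$. All but a negligible fraction of the fixings of its randomness then have advantage at least $1/2$. So $\mathcal R^{\mathcal D}$ breaks the assumption, and by the lemma a polynomial-time algorithm does too.

**Case (a).** The seed is a uniform assignment $y$, revealed edge by edge, and the compromised set is $I_y$. A participant belongs to the group of the last edge at its vertex. Its equation contains a fresh variable of that edge, so $\xi=1/2$.

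Take $K=\lfloor\sqrt\nu/2\rfloor$ and $j_a=(2a-1)^2$. Multiplying out the weights gives
$$|\gamma_a|=\frac{((2K-1)!!)^2}{(2a-1)\,4^{K-1}(K-a)!\,(K+a-1)!}.$$
This decreases with $a$, and $\gamma_1=\prod_{a=2}^K\big(1+\frac1{4a(a-1)}\big)\le e^{1/4}$. Hence $\Lambda\le2K$.

A *vote* is computed as follows.

1. Choose $a$ with probability $|\gamma_a|/\Lambda$, and a uniform set $V$ of $j_a$ vertices.
2. Use linear algebra to choose a uniform $z$ with $V(z)=V$. Then choose a uniform $\ell$ with $\ell(y)=z$.
3. Return $\mathrm{sign}(\gamma_a)\,(2\,\mathsf{Rec}_{A_\ell}(m)-1)$.

The mean of a vote is $\mathbb E_\ell[\psi(\ell(y))(2\,\mathsf{Rec}_{A_\ell}(m)-1)]/\Lambda$. On a valid sharing, this equals $(2s-1)/\Lambda$. The strategy outputs $1$ if a majority of $4\lambda K^2+1$ independent votes are positive. By Hoeffding's inequality, it outputs $s$ except with probability $e^{-\lambda/2}$.

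Let $m$ and $m'$ differ only at $i$, and put $f(\ell)=\mathsf{Rec}_{A_\ell}(m)-\mathsf{Rec}_{A_\ell}(m')$. This vanishes unless $i\in A_\ell$. The probability of a positive vote changes by $d(y)=\mathbb E_\ell[\psi(\ell(y))f(\ell)]/\Lambda$. Apply (2) and Lemma 3 with $f'(y)=\mathbf 1\{i\notin I_y\}\,\mathrm{sign}(d(y))$ to obtain
$$\mathbb E_y\big[\mathbf 1\{i\notin I_y\}\,|d(y)|\big]\le4^{1-K}.$$
The sensitivity is thus at most $(4\lambda K^2+1)4^{1-K}=2^{-\Omega(\sqrt n)}$.

**Case (b).** Compromise each participant independently with probability $\alpha/2$. The resulting set is tolerated except with probability $2^{-\Omega(n)}$. Put $d=\lfloor(n-t)/3\rfloor$. Output $1$ exactly when some polynomial of degree at most $t$ has constant term $1$, differs from $m$ in at most $d$ positions, and agrees with $m$ on $I_\omega$. Reed–Solomon decoding performs this test efficiently, and on a valid sharing the output is $s$.

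Let $m$ and $m'$ differ only at $i\notin I_\omega$. If neither is within distance $d$ of the code, both outputs are $0$. If both are, they decode to the same codeword, because $2d+1<n-t$, and the outputs agree.

Otherwise, one of them is at distance exactly $d$, and the outputs differ only if $I_\omega$ avoids its $d$ error positions. The sensitivity is therefore at most $(1-\alpha/2)^d=2^{-\Omega(n)}$. □

## 7 Extensions and Variants

**Connectivity.** Let the participants be the edges of an undirected graph, and authorize the sets that connect two given vertices. In the usual span program [3, 17], an edge holds the difference of the values at its endpoints. The two given vertices have values $s$ and $0$. A path supplies $u_A$ and a cut supplies $v_I$, so $W\le n$. Theorem 1 gives an efficient adaptively secure scheme, although connectivity has no monotone formulas of polynomial size [16].

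**Thresholds with short shares.** Let $D=\lceil3n/\log_2n\rceil$ and $1\le t\le n-2D$. Tolerate the sets of size at most $t$, and authorize those of size at least $t+2D$.

**Proposition 1.** *For large $n$, this structure has an explicit span program with one row per participant and witness size $O(n^2)$. Hence shares of $O(\lambda+\log n)$ bits are adaptively secure under every hiding seal.*

*Proof.* Let $B$ be a standard Gaussian $n\times(t+D)$ matrix, and let $B'$ omit its first column. Subscripts select rows. For $|A|=t+2D$, consider the distance of each column of $B_A$ from the span of the other columns. For $|I|=t$, do the same with the rows of $B'_I$.

Each distance is a $\chi$ variable with at least $D$ degrees of freedom. It is below $1$ with probability at most $(e/D)^{D/2}=2^{-(3/2-o(1))n}$. There are at most $n2^n$ distances, so with probability $1-2^{-\Omega(n)}$ all are at least $1$, and also $\|B\|\le3\sqrt n$.

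The sum of the inverse squared singular values of each matrix equals the sum of its inverse squared distances. Hence all these matrices have least singular value at least $n^{-1/2}$. Rounding $B$ to $O(\log n)$ bits preserves the bounds up to constants. The least-norm solutions then satisfy $\|u_A\|=O(\sqrt n)$, $\|\eta_I\|=O(n)$ and $\|v_I\|=O(n^{3/2})$. Larger authorized sets and smaller tolerated sets reuse these vectors. □

**Summation with failures.** Take an explicit span program of polynomial witness size, and let each participant hold a key pair of an IND-CPA public-key scheme. In every period, each of $J$ contributors has an integer. The integers, $J$, and the number of periods are polynomially bounded.

A contributor with value $x$ samples $X(4\rho\sqrt J\,x)$, rounds it to multiples of $2^{-\lambda}$, and clips it as before. It sends block $i$ through the aggregator, encrypted for participant $i$. Each live participant replies with the sum of its blocks for that period, rounded to multiples of $1/N$.

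Except with negligible probability, the inner product of $u_A$ with the replies is within $\rho\sqrt J+1$ of $4\rho\sqrt J$ times the total. Any authorized set of replies therefore gives the exact total.

**Proposition 2.** *Fix two input series with equal totals in every period. They are indistinguishable to a polynomial-time aggregator that relays messages faithfully, sees all replies, and adaptively obtains the secret keys of a tolerated set.*

*Proof.* Index all contributions, across periods, by $j$. Let $X^{(j)}$ be the unrounded vectors, and let $z$ be the difference of the two series, scaled to unit length. Put
$$Y=\sum_jz_jX^{(j)},\qquad Z^{(j)}=X^{(j)}-z_jY.$$
The $X^{(j)}$ are independent Gaussians with a common covariance. So $Y$ is independent of $Z$, and $Z$ has the same law under both series. Moreover, $Y$ is distributed as $X(s_0)$ or $X(s_1)$, where $s_1-s_0$ is polynomially bounded.

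The entries of $z$ sum to zero in each period, so $Z$ determines the unrounded sums. It thus determines the replies, except with negligible probability. Given $Z$, the public key and ciphertexts of participant $i$ form a hiding seal of a function of $Y_i$. Lemma 1 applies. □

## 8 Open Research Challenges

**Share size.** A small witness size need not come with a small span program. Which structures admit a polynomial reduction together with shares of polynomial length?

**A wider barrier.** Theorem 2 covers every structure, whereas Theorem 4 covers two families. Does the barrier for binding schemes hold whenever $W(\Gamma)$ is superpolynomial?

**Exact thresholds.** Proposition 1 needs a gap between the thresholds. We do not know whether shares of the same length suffice without one.

## A Proof of Lemma 2

Let $(\mathsf{sk}^*,\mathsf{pk}^*)$ be the challenge keys, $x_0,x_1$ the challenge messages, and $r^*$ the challenge coins. Consider the execution with challenge $c^*=E_{\mathsf{pk}^*}(x_0,r^*)$. We ignore lists with repeated keys, since they are always rejected.

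A query *touches* coins $r$ in two cases. It may evaluate $E_{\mathsf{pk}^*}(\cdot,r)$. Or it may submit to Pick or Reveal a ciphertext under $\mathsf{pk}^*$ whose coins are $r$, other than $c^*$ after the challenge. We define three bad events.

**Some query contains $\mathsf{sk}^*$.** Given all of the oracle except $G$, each query can be answered with at most $n$ forward evaluations of $G$. This event thus has probability at most $nq2^{-\lambda}$.

**Some query touches $r^*$.** Give the algorithm the plaintext of every ciphertext. Whenever it touches $r$, also give it $r$ and all values $E_{\mathsf{pk}^*}(\cdot,r)$. Each query touches at most one value.

Before the challenge, $r^*$ is independent of the view. Afterwards, for each message, the untouched coins are matched to the remaining ciphertexts by an independent uniform bijection. Each query therefore touches $r^*$ for the first time with probability at most $1/(2^\lambda-q)$. The total is at most $2q2^{-\lambda}$ when $q\le2^{\lambda-1}$, and otherwise the lemma is trivial.

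**Some list is critical.** A list first queried after the challenge is *critical* if it contains $(\mathsf{pk}^*,c^*)$ at a position $i\notin I_\omega$, and changing $m_i$ from $x_0$ to $x_1$ changes $\mathbf 1\{\theta<p_\omega(m)\}$. When the list first appears, $i$ and both plaintext vectors are fixed, while $\omega$ and $\theta$ are fresh. Each new list is thus critical with probability at most $\zeta$.

Suppose no bad event occurs. Swap the values of $E_{\mathsf{pk}^*}$ at $(x_0,r^*)$ and $(x_1,r^*)$. The execution that encrypts $x_1$ with the modified oracle has the same challenge and the same answer to every query.

This map between executions preserves measure. It is also injective, because the common transcript determines $x_0$ and $x_1$, and hence the swap. So the probability of output $0$ under $x_0$ exceeds that under $x_1$ by at most $q\zeta+(n+2)q2^{-\lambda}$. □

## B Proof of Lemma 4

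**Sessions.** The replies of $\mathcal D$ depend only on $c$ and on how many requests have been validly answered. Since validity is efficiently checkable, we may assume that $\mathcal R$ runs interleaved *sessions*, at most one for each $c$.

A *step* either starts a session or supplies valid openings for its current request. The reply is the next request $I_\omega\cap P_j$, with $\omega_j$ drawn at that moment. If no group remains, the reply is the final bit. After adding idle steps, $\mathcal R$ takes exactly $Q=b^d$ steps, where $b=\lceil n^{1/8}\rceil$ and $d$ is a constant.

**The simulator.** A state consists of the configuration of $\mathcal R$, the seed pieces drawn for each session, and a table of shares indexed by $(c,i)$. Let $L$ be a polynomial to be chosen.

- $\mathsf{Run}(0)$ performs one step and enters the opened shares in the table. If a final bit is due, it samples the bit from the table, with the default symbol in missing positions.
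- $\mathsf{Run}(j)$, for $j\ge1$, repeats the following $b$ times. Run $L+1$ independent copies of $\mathsf{Run}(j-1)$ from the current state, and call the first $L$ of them *look-aheads*. Continue from the final state of the last copy, after adding the tables of the look-aheads to its table.

The simulator executes $\mathsf{Run}(d)$ and outputs what $\mathcal R$ then outputs. It performs $(b(L+1))^d$ steps, which is polynomial. By binding, every table entry is correct.

The *main thread* consists of the last copies at all levels. These copies divide its steps into at most $2Q$ nested *segments*.

**Few shares are missing.** Fix a segment, and a session $c$ that began on the main thread before it. Let $U^*$ be the set of $i$ for which $(c,i)$ appears in none of the segment's look-ahead tables. The $L+1$ copies are independent and identically distributed. Hence the last copy records a share in $U^*$ with probability at most $n/(L+1)$.

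Call a group *risky* if it meets $U^*$ and its request is issued on the main thread during the segment. The set $U^*$ is fixed before the last copy starts, so each risky request meets $U^*$ with conditional probability at least $\xi$.

Suppose there are more than $b$ risky groups. Then the first $b$ risky requests are answered inside the segment. Either all of them miss $U^*$, or the last copy records a share in $U^*$. It follows that every pair of a segment and a session has at most $b$ risky groups, except with probability
$$2Q^2\Big(\frac n{L+1}+(1-\xi)^b\Big).\tag{3}$$

Now consider a session that finishes on the main thread. The steps strictly between its first and last steps form a union of at most $2bd$ segments, all completed before the last step. Every request except the first is issued in one of these segments. If its group is not risky there, the look-aheads supplied all shares of the group.

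The set $U$ of missing positions therefore meets at most $2b^2d+1$ groups, so $|U|\le\kappa$ for some $\kappa=O(n^{1/4})$. Also $U\cap I_\omega=\emptyset$, because all requested shares were opened.

**The missing shares do not matter.** Let $\zeta$ be the sensitivity, and let $m^U$ be $m$ with the default symbol on $U$. For fixed $m$ and $U$, changing one position at a time gives
$$\mathbb E_\omega\big[\mathbf 1\{U\cap I_\omega=\emptyset\}\,|p_\omega(m)-p_\omega(m^U)|\big]\le|U|\zeta.$$
The actual set $U$ may depend on $\omega$, so we sum over all candidates:
$$\mathbb E_\omega\Big[\max_{|U|\le\kappa,\ U\cap I_\omega=\emptyset}|p_\omega(m)-p_\omega(m^U)|\Big]\le\kappa(n+1)^\kappa\zeta=2^{-\Omega(\sqrt n)}.\tag{4}$$

The seed that a session uses on the main thread may be regarded as drawn in full when the session begins. It is independent of $c$, so (4) applies with $m=m(c)$.

Modify the simulator so that every final bit on the main thread uses $m(c)$ in place of the table. Coupling the two versions until they first differ, this changes the output distribution by at most (3) plus $Q$ times (4). In the modified version, the look-aheads have no effect on the main thread, which is exactly an execution of $\mathcal R^{\mathcal D}$. Taking $L=\lceil4nQ^2/\epsilon\rceil$ makes the total distance at most $\epsilon$ for large $\lambda$. □
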